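# Compressing Encrypted Data from an Unknown Source: Unavoidable Leakage

Claude

*Autonomous unpublished manuscript*

## Abstract

Kang and Liu showed that a memoryless source can be encrypted by a permutation and then compressed at the optimal rate, at the price of revealing its type. We ask what every cipher must reveal when the source is unknown and a keyless compressor chooses the rate. Secrecy is information-theoretic and is measured at the input of the compressor. The key may be arbitrarily long.

For binary stationary ergodic sources under Hamming distortion, we prove that no cipher with linear-length ciphertexts and bounded leakage allows optimal compression at all rates. In particular, no such cipher is perfectly secret. Letting either the leakage or the ciphertext expansion diverge, however slowly, removes the obstruction.

For memoryless sources on $q\ge3$ letters, with letter probabilities bounded below, we find the leading term of the least leakage. Suppose the cipher must allow compression within $\epsilon$ of the optimum for all $[0,1]$-valued distortion measures, at points of bounded slope. At any fixed ciphertext rate above $\log q$, and for small $\epsilon\ge C(\log n)^2/n$, the least leakage is $\frac{q-1}{2}\log\frac1\epsilon+O(\log\log\frac1\epsilon)$.

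## I. Introduction

Consider a content owner who encrypts data and hands it to an untrusted network operator. The operator has no key and compresses the ciphertext to whatever rate the traffic permits. If the rate were known beforehand, the owner could do the compression. The reversed order is therefore most useful when one ciphertext has to serve many rates. We study what this costs in secrecy.

Formally, let $X^n$ be a source sequence over a finite alphabet $\mathcal X$, and let $K$ be an independent key of any finite size. A cipher produces $U=f(X^n,K)\in\mathcal U$, from which $X^n$ can be recovered using $K$. Private randomness of the encryptor is counted as part of $K$, which can only help the receiver. The *ciphertext rate* and the *leakage* are
$$\rho=\frac1n\log|\mathcal U|,\qquad L=\max_{P_{X^n}}I(X^n;U).$$
Logarithms are natural, and perfect secrecy means $L=0$. A compressor is a function $g$ on $\mathcal U$ with $|g|$ values. The receiver outputs $Y^n=\phi(g(U),K)$ and incurs the distortion $d(X^n,Y^n)=\frac1n\sum_i d(X_i,Y_i)$. The pair $(g,\phi)$ may depend on the rate and on $d$, but not on the source distribution.

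We use two notions of optimal compression. In both, $D_\mu(R)$ is the distortion-rate function of the source $\mu$.

**Definition 1.** Let the source be binary and let $d$ be Hamming distortion. A sequence of ciphers is *universally compressible* if, for every $R>0$, there are pairs $(g_n,\phi_n)$ such that $\limsup\frac1n\log|g_n|\le R$ and $\limsup\mathsf E_\mu d(X^n,Y^n)\le D_\mu(R)$ for every stationary ergodic $\mu$.

For memoryless sources, put $q=|\mathcal X|$, fix $0<\beta<1/q$ and $\Lambda\ge2$, and let $\mathcal P=\{P:\min_xP(x)\ge\beta\}$. Call $s>0$ a *slope of $P$ at $R$* if
$$R+sD_P(R)=\min_{P_{Y|X}}\,[I(X;Y)+s\,\mathsf Ed(X,Y)].$$

**Definition 2.** A cipher is *$\epsilon$-compressible for $d$* if, for every $R\ge0$, there is a pair $(g,\phi)$ with $\log|g|\le n(R+\epsilon)$ such that $\mathsf E_Pd(X^n,Y^n)\le D_P(R)+\epsilon$ for every $P\in\mathcal P$ having a slope at most $\Lambda$ at $R$. It is *$\epsilon$-compressible* if this holds for all finite $\mathcal Y$ and all $d:\mathcal X\times\mathcal Y\to[0,1]$.

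Three earlier designs are relevant.

1. *Modular addition.* Johnson *et al.* [2] compress the output of Shannon's one-time pad [3] by treating the key as side information. This is optimal for lossless compression, but in general not for lossy compression.
2. *Scalable coding.* Wee and Apostolopoulos [4] encrypt a layered description, which the operator truncates. Optimality at all rates requires a successively refinable source [5].
3. *Permutation.* Kang and Liu [1] permute a memoryless source and apply an ordinary rate-distortion code. Compression is optimal, but the type is exposed. They consider a given source and compressor and measure leakage after compression. Their journal version obtains strong secrecy.

These results leave open whether some better cipher hides everything from the operator and still permits optimal compression. We establish the following.

1. *Impossibility.* A universally compressible sequence of ciphers must have $\rho_n+L_n\to\infty$. Any rate of divergence suffices, provided $\inf\rho_n>\log2$ (Theorem 2).
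2. *Least leakage.* For $q\ge3$, fixed $\rho>\log q$ and small $\epsilon\ge C(\log n)^2/n$, the least leakage of an $\epsilon$-compressible cipher is $\frac{q-1}2\log\frac1\epsilon+O(\log\log\frac1\epsilon)$ (Theorems 1 and 3).
3. *What is leaked.* For $q\ge3$, bounded $\rho$ and $\epsilon=(\log n)^{O(1)}/n$, the ciphertext of an $\epsilon$-compressible cipher reveals as much about $P\in\mathcal P$ as the plaintext does, up to $O(\log\log n)$ nats (Corollary 1). In this sense the exposure of the source statistics in [1] is unavoidable.
4. *A known distortion measure.* For $q\ge3$ and bounded $\rho$, one suitably chosen $d$ already forces leakage of order $\log\frac1\epsilon$ (Theorem 4).

Earlier negative results concern other questions. Klinc *et al.* [6] limit the feasible compression of block ciphers without chaining. The impossibility proofs for information-theoretic homomorphic encryption [7] use a receiver who does not know the evaluated function, whereas our receiver knows $g$. Raginsky [8] designs universal lossy codes from which the source can be identified, whereas here identification is forced on every design.

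Our chain-rule step is related to the acyclic-subgraph bound of index coding [9] and to the converse for private information retrieval [10]. The main work is to find sources for which optimal codes at different rates are forced to describe different things.

Section II gives the constructions. Sections III and IV prove the converses, and Section V concludes. Throughout, $\|\cdot\|$ is the $\ell_1$ norm and $e_a$ is the point mass at $a$. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $q,\beta,\Lambda$ and the constant $\rho_0$ below.

## II. Reversed Systems for Unknown Sources

### A. Stationary Ergodic Sources

Let $D_{\mu,b}(R)$ be the least Hamming distortion of a length-$b$ block code with at most $e^{bR}$ words. The source coding theorem [14] gives $D_{\mu,b}(R)\to D_\mu(R)$.

We use Ziv's two-part code [11]. It takes $b=\lfloor\frac12\log_2n\rfloor$, describes the best length-$b$ codebook for the given $x^n$ in $2^b$ bits, and then sends the indices. Its rate is at most $R+o(1)$ and its distortion is at most $D_{\mu,b}(R)+o(1)$, uniformly in $R$. It yields two universally compressible ciphers.

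*Long ciphertexts.* Encode $x^n$ at each of the rates $(j/m)\log2$, $1\le j\le m$, append $x^n$, and apply a one-time pad. The compressor forwards the segment of least rate not below $\min(R,\log2)$. Here $L=0$ and $\rho=O(m)$, and $m$ may diverge arbitrarily slowly.

*Small leakage.* Cut $x^n$ into $n'=\lfloor n/b\rfloor$ words of length $b$, and apply a one-time pad to the remaining symbols. Append filler words until the count of each word is a multiple of $\lceil4^{-b}n'\rceil$. At most $2^{-b}n'$ fillers are needed. Permute all the words uniformly at random. The law of the ciphertext depends only on the rounded counts, so $L\le2^b\log(4^b+1)$.

The compressor applies Ziv's code of length $b$ to each word. The receiver inverts the permutation and discards the fillers. Here $b$ may diverge arbitrarily slowly, and $\rho\to\log2$.

### B. A Split Permutation Cipher

We turn to memoryless sources. The next cipher reveals the type only to precision $\sqrt\epsilon$, the scale familiar from two-stage universal quantization [12].

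Fix $\rho_0>\log q$ and an integer $u\ge1$ with $\frac{u+q}{u+1}\log q<\rho_0$. Let $\epsilon\ge(\log n)^2/n$ be small, let $N=\lceil\epsilon^{-1/2}\rceil$, and let $\hat P$ be the type of $x^n$.

*Cells.* Sequences with $\min_a\hat P(a)<\beta/2$ form one exceptional cell. Their ciphertext is a flag followed by a one-time pad encryption. The cell of any other sequence is the vector $b(a)=\lfloor N\hat P(a)\rfloor-u$. There are at most $C\epsilon^{-(q-1)/2}$ cells. Put
$$t=N-\sum_ab(a),\qquad P_a=\frac{b+te_a}N,\qquad\lambda_a=\frac{N\hat P(a)-b(a)}t.$$
The distributions $P_a$ depend only on the cell, and
$$\hat P=\sum_a\lambda_aP_a,\qquad\lambda_a\ge\frac u{q(u+1)},\qquad\|P_a-\hat P\|\le C\sqrt\epsilon.$$

*Blocks.* We form blocks of $q$ kinds, giving kind $a$ a length budget of $n\lambda_a$. First take one *open* block of each kind, of nominal length $nu/(q(u+1))$. Then take $\lceil q\log n\rceil$ *hidden* blocks. The nominal length of each is $1/q$ of the total remaining budget, and it is charged to a kind whose remaining budget is largest. The nominal lengths $n_i$ do not depend on $x^n$, and the budget left at the end is at most $1$.

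If block $i$ has kind $a$, its letter counts are $\lfloor n_iP_a(\cdot)\rfloor$. Empty blocks are ignored. The actual length $n_i'$ and the type $Q_i$ satisfy
$$n_i'\|Q_i-\hat P\|^2\le C(n_i\epsilon+1).\tag{1}$$

Let $\mathcal T$ be the set of concatenations of such blocks, followed by the $O(\log n)$ unused letters in sorted order. The usual bounds on type classes [13] and (1) give
$$\log\frac{|\mathcal T^n_{\hat P}|}{|\mathcal T|}\le\sum_in_i'D(Q_i\|\hat P)+O((\log n)^2)\le Cn\epsilon.$$
By random selection and a union bound, as in Ahlswede's covering lemma [15], there is a public list of $e^{Cn\epsilon}$ permutations such that each sequence of type $\hat P$ is mapped into $\mathcal T$ by one of them. We rearrange $x^n$ in this way.

*Ciphertext.* It has four parts.

1. The cell, in the clear.
2. A header of $Cn\epsilon$ nats under a one-time pad, containing $\hat P$ and the index of the public permutation.
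3. The open blocks, each under an independent uniform secret permutation.
4. For each hidden block, $q$ slots. The slot of the true kind holds the block under an independent uniform secret permutation. Every other slot $a$ holds a dummy, supplied by the key and uniform among sequences with counts $\lfloor n_iP_a(\cdot)\rfloor$.

The law of the ciphertext depends only on the cell. Its rate is at most $\frac{u+q}{u+1}\log q+C\epsilon<\rho_0$.

### C. Compression Rate and Distortion

We use the type covering lemma [13] in the following form. A type class of length $n'$ and type $Q$ can be covered by $e^{n'R}(n'+1)^C$ words within total distortion $n'D_Q(R)+C$. The constant is uniform in $R$, $\mathcal Y$ and $d\in[0,1]$, because an optimal test channel needs at most $q+1$ outputs and can then be rounded to a joint type.

The compressor forwards the header and applies such a code to each open block and each slot. For each hidden block, it sends only the sum of the $q$ indices modulo $\lceil e^{n_iR}(n+1)^C\rceil$. The receiver cancels the dummies, as in index coding [9], and inverts the permutations. The rate is at most $R+C\epsilon$.

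**Lemma 1.** *Suppose $P\in\mathcal P$ has a slope at most $\Lambda$ at $R$, and $d\in[0,1]$. There is $v\in[0,1]^{\mathcal X}$ such that, for every distribution $Q$,*
$$D_Q(R)\le D_P(R)+\langle v,Q-P\rangle+C\|Q-P\|^2.$$

The proof is in Appendix A. Summing over the blocks and using (1), we get
$$d(x^n,y^n)\le D_P(R)+\langle v,\hat P-P\rangle+C\|\hat P-P\|^2+C\epsilon.$$
For large $C$ this also holds on the exceptional cell, whatever the receiver outputs. The expectation is at most $D_P(R)+C\epsilon$.

Finally, leakage can be traded for length. Divide the cells into groups of at most $G$, and reveal only the group. Send one ciphertext for each cell of the group, all but the true one being dummies supplied by the key, together with the position of the true one under a one-time pad. The compressor forwards the position and the modular sum of its outputs. Rescaling $\epsilon$ by a constant gives our first theorem.

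**Theorem 1.** *Let $\rho_0>\log q$, let $C(\log n)^2/n\le\epsilon\le1/C$, and let $G\ge1$ be an integer. There is an $\epsilon$-compressible cipher with*
$$\rho\le G\rho_0,\qquad L\le\log\left\lceil C\epsilon^{-(q-1)/2}/G\right\rceil.$$

## III. Information Leakage under Hamming Distortion

### A. The Attack

The operator can compress one ciphertext at many rates and record which outputs are hard to predict from those at lower rates. A short ciphertext allows only a few such outputs.

Let $M_1,\dots,M_m$ be functions of $U$. Fix an integer $h\ge1$ and $\kappa>0$. Let $\mathcal S_j$ be the set of values of $M_j$ whose conditional probability given $M_{\le j-h}$ is at least $e^{-\kappa n}$. Thus $\mathcal S_j$ is a function of $M_{\le j-h}$, and $|\mathcal S_j|\le e^{\kappa n}$. When the source is drawn from a prior, these probabilities refer to the resulting mixture.

**Lemma 2.** *For every random index $J\in\{1,\dots,m\}$,*
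$$H(J|U)\le\log(1+h\rho/\kappa)+\log2+\Pr(M_J\in\mathcal S_J)\log m.$$

*Proof.* The list $\mathcal L=\{j:M_j\notin\mathcal S_j\}$ is a function of $U$. By Markov's inequality and the chain rule,
$$\kappa n\,\mathsf E|\mathcal L|\le\sum_jH(M_j|M_{\le j-h})\le h\sum_jH(M_j|M_{<j})\le hn\rho.$$
Condition on whether $J\in\mathcal L$ and apply Jensen's inequality. ∎

We now construct $m$ sources such that, under source $J$, the output at the $J$-th rate is almost certainly in the list.

### B. The Sources

Write the alphabet as $\{\pm1\}$, so that minimizing distortion means maximizing correlation. Fair bits can be described with correlation $\tanh s$ at the rate
$$r_0(s)=s\tanh s-\log\cosh s,$$
which is strictly increasing in $s>0$. Fix $r=0.002$ and $0.01=s_0<s_1<\dots<s_m\le0.02$. The rates used in the attack are
$$R_j=\tfrac12\big(r+r_0(s_j)\big),\qquad1\le j\le m.$$

For source $J$, let $t=(s_{J-1}+s_J)/2$ and choose $0<\omega\le0.001$ with $2\omega t<r_0(s_J)-r_0(t)$. Put
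$$\alpha=\tfrac12-\omega,\qquad\alpha'=\tfrac12+\omega,\qquad r'=r+2\omega t,$$
$$F(s)=\max(s\alpha-r,\;s\alpha'-r').$$
The second entry of the maximum minus the first is $2\omega(s-t)$. By the choice of $\omega$, some $s'\in(t,s_J)$ satisfies $r'+r_0(s')=2R_J$.

Take two codebooks $\{c_a\}$ and $\{c'_b\}$ in $\{\pm1\}^\ell$, of sizes $\lfloor e^{\ell r}\rfloor$ and $\lfloor e^{\ell r'}\rfloor$. Let $A$ and $B$ be independent uniform indices. Form a word $V$ by independently copying each coordinate from $c_A$ with probability $\alpha$, and from $c'_B$ otherwise.

**Lemma 3.** *For all large $\ell$, there are codebooks and lists $\mathcal A(y),\mathcal B(y)$ of at most $2\ell+2$ indices, for $y\in\{\pm1\}^\ell$, with the following properties. First,*
$$\mathsf E\langle V,c_A\rangle\ge(\alpha-o(1))\ell,\qquad\mathsf E\langle V,c'_B\rangle\ge(\alpha'-o(1))\ell.\tag{2}$$
*Second, for $s\in\{s_1,\dots,s_m,t,s'\}$, every random variable $T$ and every $Y=Y(T)\in\{\pm1\}^\ell$,*
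$$\frac{I(A,B,V;T)}\ell\ge\frac{s\,\mathsf E\langle V,Y\rangle}\ell-F(s)+2\omega|s-t|\,p_e-o(1).\tag{3}$$
*Here $p_e=\Pr(A\notin\mathcal A(Y))$ if $s\le t$, and $p_e=\Pr(B\notin\mathcal B(Y))$ if $s>t$. The $o(1)$ terms vanish as $\ell\to\infty$, uniformly in $T$ and $Y$.*

The proof is in Appendix B. The idea is that $A$ is slightly cheaper to describe, $B$ gives a slightly better reconstruction, and knowing both is no better than knowing $B$. An optimal code therefore drops $A$ in favor of $B$ when $s$ passes $t$.

The source $\mu_J$ concatenates independent blocks $(S,V)$, where $S$ consists of $\ell$ independent fair bits, and applies a uniform shift modulo $2\ell$. It is stationary and ergodic.

### C. Evaluation of the Leakage

Take a universally compressible sequence of ciphers, and let $M_j$ be the compressor output at rate $R_j$. Fix the source $\mu_J$. In this subsection, $o(1)$ refers to $n\to\infty$ followed by $\ell\to\infty$.

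The sequence $X^n$ contains $\nu=\lfloor n/(2\ell)\rfloor-1$ complete blocks. Collect their variables into $\mathbf S$ and $\mathbf\Omega=(\mathbf A,\mathbf B,\mathbf V)$. For the analysis, adjoin the shift and the remaining symbols to $K$. Then $\mathbf S,\mathbf\Omega,K$ are independent, and together they determine every $M_j$.

Let $j<J$, $s=s_j$ and $T=(M_j,K,\mathbf S)$. Put
$$i_0=\frac{I(\mathbf S;M_j,K)}{\nu\ell},\qquad i=\frac{I(\mathbf\Omega;T)}{\nu\ell}.$$
Let $\tau_0$ and $\tau$ be the expected per-symbol correlations achieved on $\mathbf S$ and $\mathbf V$. One code of rate $R_j$ sends $\mathbf A$ and describes $\mathbf S$ at rate $r_0(s)$. The chain rule, (2) and the optimality of the compressor therefore give
$$i+i_0\le r+r_0(s)+o(1),\qquad\tau+\tau_0\ge\alpha+\tanh s-o(1).$$
The converse for fair bits gives $i_0\ge s\tau_0-\log\cosh s$. Hence
$$i-s\tau\le r-s\alpha+o(1)=-F(s)+o(1).\tag{4}$$

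Mutual information is superadditive over independent blocks, so we may average (3) over the blocks. Comparison with (4) shows that the average of $p_e$ is $o(1)$. Fano's inequality for lists then gives $I(\mathbf A;T)\ge\nu\ell(r-o(1))$.

Applying (3) at $t$ gives $i-t\tau\ge r-t\alpha-o(1)$. Together with (4), this implies $\tau\le\alpha+o(1)$, and then $i\le r+o(1)$. Consequently
$$H(M_j|\mathbf A,\mathbf S,K)=I(\mathbf\Omega;T)-I(\mathbf A;T)=o(n).$$
Summing over $j<J$, we obtain
$$I(\mathbf B;M_{<J},K)\le H(M_{<J}|\mathbf A,\mathbf S,K)=o(n).\tag{5}$$

For $j=J$, repeat the derivation of (4) with $(s',\alpha',r')$ in place of $(s,\alpha,r)$. Now (3) and Fano's inequality give $H(\mathbf B|M_J,K)=o(n)$.

Let $J$ be uniform, and define $\mathcal S_j$ with $h=1$ and $\kappa=r/4$. For a fixed value of $J$, put $p=\Pr_{\mu_J}(M_J\in\mathcal S_J)$. Using (5) and conditioning on this event,
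$$H(\mathbf B)-o(n)\le I(\mathbf B;M_J|M_{<J},K)\le\log2+p\kappa n+(1-p)H(\mathbf B).$$
Since $H(\mathbf B)\ge2\kappa n-o(n)$, we get $p=o(1)$. Lemma 2 now yields
$$L_n\ge I(J;U)\ge\log m-\log(1+4\rho_n/r)-\log2-o(1).$$
The number $m$ was arbitrary, so $\rho_n+L_n\to\infty$. Conversely, if $\rho_n+L_n\to\infty$, use the first cipher of Section II-A when $\rho_n\ge L_n$, and the second otherwise. We have proved the following.

**Theorem 2.** *Let $L_n\ge0$ and $\inf_n\rho_n>\log2$. For binary stationary ergodic sources under Hamming distortion, a universally compressible sequence of ciphers with ciphertext rates at most $\rho_n$ and leakages at most $L_n$ exists if and only if $\rho_n+L_n\to\infty$.*

## IV. Information Leakage for Memoryless Sources

### A. A Local Bound

We now place the two competing descriptions in the distortion measure. A *cross* consists of a positive distribution $p^\circ$ on $\{1,2,3\}$ and four distributions $Q_y$, $y\in\{a_0,a_1,b_0,b_1\}$, with these properties.

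1. $Q_{a_0}$ and $Q_{a_1}$ lie on the line through $e_1$ and $p^\circ$, on opposite sides of $p^\circ$. The same holds for $Q_{b_0}$ and $Q_{b_1}$, with $e_2$ in place of $e_1$.
2. The function $d(z,y)=-\log(Q_y(z)/p^\circ(z))$ satisfies $|d|\le\frac12$.
3. For some $v\in\mathbb R^3$ and $w\ge0$, we have $D(Q_y\|p^\circ)=\langle v,Q_y\rangle+w\,1\{y\in\{b_0,b_1\}\}$.

The function $d(z,a_i)$ depends on $z$ only through $1\{z=1\}$. For each $s>0$ there are thus unique convex weights $\alpha_i(s)$ for which
$$\sum_i\alpha_i(s)e^{-sd(z,a_i)}=G_a(s)\tag{6}$$
does not depend on $z$. Define $G_b$ in the same way, and put $\Gamma=\log(G_b/G_a)$. Averaging (6) and its derivative under $p^\circ$ at $s=1$ gives $G_a(1)=1$ and
$$G_a'(1)=\sum_i\alpha_i(1)D(Q_{a_i}\|p^\circ).\tag{7}$$
Since $\sum_i\alpha_i(1)Q_{a_i}=p^\circ$, this equals $\langle v,p^\circ\rangle$. The same computation for $G_b$ gives $\Gamma(1)=0$ and $\Gamma'(1)=w$.

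Let $\chi:\mathcal X\to\{1,2,3\}$ be onto, and write $p$ for the image of $P$ under $\chi$.

**Lemma 4.** *Let $\eta=\sqrt\delta/\log\frac1\delta$, $\gamma\le\delta^2$ and $1/n\le\epsilon\le\gamma/(\log\frac1\delta)^2$. Consider a cross with $\min p^\circ\ge1/C_0$, $\min_y\|Q_y-p^\circ\|\ge1/C_0$, $\|v\|\le C_0$ and $w\le C_0\delta$, such that*
$$\Gamma(s)\ge\gamma\ \text{ on }[1+\delta,1+2\delta],\qquad\Gamma(s)\le-\gamma\,\frac{1-s}\delta\ \text{ on }[1-\sqrt\delta,1-\delta].\tag{8}$$
*Suppose the cipher is $\epsilon$-compressible for $d(\chi(x),y)+\frac12$, and $\delta$ is sufficiently small. Then every prior on $\{P\in\mathcal P:\|p-p^\circ\|\le\eta\}$ satisfies*
$$H\big(\lfloor\langle v,p\rangle/\delta\rfloor\,\big|\,U\big)\le\log(1+\rho)+C.$$
*The constant $C$ and the threshold for $\delta$ depend only on $C_0$.*

Appendix C contains the proof, which runs as follows. At rates somewhat below $\langle v,p\rangle$, a nearly optimal code uses almost only the letters $a_i$. Even jointly, the outputs at these rates hardly distinguish the symbols $2$ and $3$. Just above $\langle v,p\rangle$, the code must use the letters $b_i$, which do distinguish them. Lemma 2 locates the change.

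### B. The Least Leakage

We first construct a cross for which $\langle v,p\rangle$ determines $p(3)$. Suppose $\min p^\circ\ge\beta$, let $\theta=\beta/20$, and define the convex function
$$\Xi(Q)=D(Q\|p^\circ)-\theta\big(Q(3)-p^\circ(3)\big).$$
On the two lines, choose $Q_{a_i}$ by $\Xi=\theta^2$ and $Q_{b_i}$ by $\Xi=\theta^2+w$, where $0\le w\le\theta^2$. Since $\frac12\|Q-p^\circ\|^2\le D(Q\|p^\circ)\le C\|Q-p^\circ\|^2$, each half-line contains exactly one such point, at distance between $c$ and $4\theta$ from $p^\circ$. This gives a cross with
$$\langle v,p\rangle=\theta^2+\theta\big(p(3)-p^\circ(3)\big).$$

By convexity, the outward derivative of $\Xi$ at these points is at least $\theta/4$, so they are Lipschitz in $w$. By (6), $\Gamma$ is smooth in $s$ and in the points, with uniformly bounded derivatives near $s=1$.

When $w=0$, exchanging the labels $1$ and $2$ changes the sign of $\Gamma$. Choose the labels so that $\Gamma''(1)\le0$ at $w=0$. Then $\Gamma''(1)\le Cw$ in general. For small $x>0$, Taylor's theorem gives
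$$\Gamma(1+x)\ge wx-Cx^2,\qquad\Gamma(1-x)\le-wx+Cwx^2+Cx^3.$$
Taking $w$ to be a large constant times $\delta$ gives (8) with $\gamma=\delta^2$.

Now consider an $\epsilon$-compressible cipher and any prior on $\mathcal P$. Write $[P]_\delta=(\lfloor P(x)/\delta\rfloor)_x$, and let $\delta_0=\sqrt\epsilon\log\frac1\epsilon$. For $\delta$ between $\delta_0$ and a small constant, each cell of $[P]_{\delta^{2/3}}$ has diameter at most $\eta$. Condition on this cell. For each letter $x$, apply Lemma 4 with $\chi^{-1}(3)=\{x\}$ and with $p^\circ$ the image of a point of $\mathcal P$ in the cell. Summing over $x$ gives
$$H\big([P]_\delta\,\big|\,[P]_{\delta^{2/3}},U\big)\le C\log(2+\rho).$$

Iterate with $\delta_{i+1}=\delta_i^{2/3}$. Stop after $t$ steps, or earlier if $\delta_i$ exceeds the small constant. The coarsest quantization has entropy at most $C(2/3)^t\log\frac1\epsilon+C$. Passing from $\delta_0$ to $\sqrt\epsilon$ costs $O(\log\log\frac1\epsilon)$. The chain rule gives the following bound.

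**Theorem 3.** *Let $q\ge3$ and $1/n\le\epsilon\le1/C$. For every $\epsilon$-compressible cipher, every prior on $\mathcal P$ and every integer $t\ge1$,*
$$H\big([P]_{\sqrt\epsilon}\,\big|\,U\big)\le C\Big[(\tfrac23)^t\log\tfrac1\epsilon+t\log(2+\rho)+\log\log\tfrac1\epsilon\Big].$$
*For bounded $\rho$, a suitable $t$ makes the right side $O(\log\log\frac1\epsilon)$.*

**Corollary 1.** *Let $q\ge3$ and $C(\log n)^2/n\le\epsilon\le1/C$.*

1. *For fixed $\rho_0>\log q$, the least leakage of an $\epsilon$-compressible cipher with $\rho\le\rho_0$ is*
$$\frac{q-1}2\log\frac1\epsilon+O\Big(\log\log\frac1\epsilon\Big).$$
2. *The least ciphertext rate of a perfectly secret $\epsilon$-compressible cipher lies between $\epsilon^{-c}$ and $C\epsilon^{-(q-1)/2}$.*
3. *If $\rho$ is bounded and $\epsilon=(\log n)^{O(1)}/n$, every $\epsilon$-compressible cipher satisfies $I(P;U)\ge I(P;X^n)-O(\log\log n)$ for every prior on $\mathcal P$.*

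*Proof.* Under the uniform prior, $H([P]_{\sqrt\epsilon})\ge\frac{q-1}2\log\frac1\epsilon-C$. Since $L\ge I(P;U)$, Theorems 1 and 3 give the first two claims, with $t$ a large constant for the second. For the third, put $P'=[P]_{1/\sqrt n}$. Then
$$I(P;X^n)-I(P;U)\le H(P'|U)+I(P;X^n|P').$$
The first term is $O(\log\log n)$ by Theorem 3. The second is $O(1)$, because two members of $\mathcal P$ in the same cell have divergence $O(1/n)$. ∎

### C. A Single Distortion Measure

Theorem 3 uses a family of distortion measures. A cross with a triple zero works at all small scales at once.

**Lemma 5.** *There are crosses with $p^\circ(1)$ and $p^\circ(2)$ arbitrarily close to $1/q$ such that $w=0$, $v$ is not constant, and $\Gamma(s)=c(s-1)^3+O((s-1)^4)$ with $c>0$.*

The proof is in Appendix D. Let $\chi^{-1}(1)$ and $\chi^{-1}(2)$ be single letters, and fix such a cross with $p^\circ$ the image of an interior point of $\mathcal P$. The hypotheses of Lemma 4 hold with $\delta=\epsilon^{1/3}\log\frac1\epsilon$ and $\gamma=c\delta^3/2$. Since $v$ is not constant, some admissible prior makes $\lfloor\langle v,p\rangle/\delta\rfloor$ uniform on at least $c\eta/\delta$ values. Hence $L\ge\log(\eta/\delta)-\log(1+\rho)-C$, which is our last result.

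**Theorem 4.** *For each $q\ge3$, there is a distortion measure $d$ with four reconstruction letters such that, for $1/n\le\epsilon\le1/C$, every cipher that is $\epsilon$-compressible for $d$ satisfies*
$$L+\log(1+\rho)\ge\tfrac16\log\tfrac1\epsilon-C\log\log\tfrac1\epsilon.$$

## V. Conclusion

When the source is unknown and the rate is chosen after encryption, optimal lossy compression, linear-length ciphertexts and perfect secrecy cannot all be achieved. This already holds for binary ergodic sources under Hamming distortion. For memoryless sources on at least three letters, under the conditions of Definition 2, we found the leading term of the least leakage and showed that it consists of the source distribution.

The unavoidable leakage is sublinear, so it is compatible with weak secrecy. Our attack is not efficient and says nothing against computational security. We have not optimized the key length. The least leakage remains undetermined for binary memoryless sources, and its leading constant remains undetermined without the bound on the slope.

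## Appendix A: Proof of Lemma 1

Let $s\le\Lambda$ be a slope at $R$, and let $\pi$ be the output law of an optimal test channel. Define
$$W_t(y|x)=\frac{\pi(y)e^{-td(x,y)}}{z_t(x)},\qquad z_t(x)=\sum_y\pi(y)e^{-td(x,y)}.$$
The optimal channel is $W_s$ [14], and its mutual information is $R$. With $v=-s^{-1}\log z_s\in[0,1]^{\mathcal X}$, we have $R+sD_P(R)=s\langle v,P\rangle$.

Put $\Delta=\|Q-P\|$. We may assume that $\Delta$ is small, since otherwise the claim follows by enlarging $C$. Let
$$J(t)=\sum_xQ(x)D(W_t(\cdot|x)\|\pi),\qquad\mathsf V(t)=\sum_xQ(x)\,\mathsf{Var}_{W_t(\cdot|x)}d(x,\cdot),$$
and let $E(t)$ be the distortion of $W_t$ under $Q$. Then $J(t)$ is at least the mutual information of $W_t$ under $Q$. Also $E'=-\mathsf V$, $J'=t\mathsf V$ and $J(s)+sE(s)=s\langle v,Q\rangle$.

The terms of $J$ are nonnegative and $Q/P=1+O(\Delta)$, so $J(s)=R(1+O(\Delta))$. For $\tau\le t$ we have $W_\tau\le e^tW_t$, hence $\mathsf V(\tau)\le e^t\mathsf V(t)$ and $J(t)\le e^tt^2\mathsf V(t)/2$. If $R>0$, this gives
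$$\frac{d\log J}{d\log t}\ge2e^{-2\Lambda}\qquad(0<t\le2\Lambda).$$
Thus $J(t)=R$ for some $t$ with $|t-s|\le Cs\Delta$. If $R=0$, take $t=s$. In either case,
$$R+sD_Q(R)\le J(t)+sE(t)=s\langle v,Q\rangle+\int_s^t(\tau-s)\mathsf V(\tau)\,d\tau\le s\langle v,Q\rangle+Cs^2\Delta^2.$$
Subtract the identity for $P$ and divide by $s$. ∎

## Appendix B: Proof of Lemma 3

Draw all codewords independently and uniformly. We use the following Chernoff bound. If $\xi_1,\dots,\xi_N$ are i.i.d. in $[0,b]$, then
$$\Pr\Big(\sum_i\xi_i>2N\,\mathsf E\xi_1+2\ell b\Big)\le e^{-2\ell}.\tag{9}$$
It follows from $e^x\le1+2x$ on $[0,1]$. As $e^2>4$, it permits a union bound over $O(4^\ell)$ events.

Let $\mathcal A(y)=\{a:\langle c_a,y\rangle\ge\ell/10\}$, and define $\mathcal B(y)$ in the same way. An index belongs to its list with probability at most $e^{-\ell/200}$, and $r,r'<1/200$. By (9), with probability tending to one, all lists have size at most $2\ell+2$.

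Define the penalty
$$\Pi=|\langle V,c_A\rangle-\alpha\ell|+|\langle V,c'_B\rangle-\alpha'\ell|.$$
Over the random codebooks, the two inner products are sums of i.i.d. signs with means $\alpha$ and $\alpha'$. By Markov's inequality, the codebooks satisfy $\mathsf E\Pi\le4\sqrt\ell$ with probability at least $1/2$. This gives (2).

For words $c,c',y$, put
$$\psi(c,c',y)=\mathsf E\big[e^{s\langle V,y\rangle-s\Pi}\,\big|\,c_A=c,\ c'_B=c'\big].$$
Since $\Pi\ge\langle V,c\rangle-\alpha\ell$,
$$\psi(c,c',y)\le e^{s\alpha\ell}\prod_{i:y_i\ne c_i}\mathsf E\big[e^{-2sV_ic_i}\,\big|\,c,c'\big].$$
A factor equals $e^{-2s}$ if $c'_i=c_i$, and $\alpha e^{-2s}+\alpha'e^{2s}$ otherwise. For our parameters, both values are at most $e^{0.001}$, and their average is at most $1$. So $\psi\le e^{(s\alpha+0.001)\ell}$, and its mean over a uniform $c'$ is at most $e^{s\alpha\ell}$.

As $r'>0.001$, (9) shows that, with probability tending to one, the average of $\psi(c,c'_b,y)$ over $b$ is at most $3e^{s\alpha\ell}$ for all $c,y$ and all the listed values of $s$. In the same way, the average of $\psi(c_a,c',y)$ over $a$ is at most $3e^{s\alpha'\ell}$ for all $c',y$. Fix codebooks with all these properties.

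Write $\Theta_y=s\langle V,y\rangle-s\Pi$. For every $y$,
$$\mathsf E\big[e^{\Theta_y};A\in\mathcal A(y)\big]\le C\ell e^{\ell(s\alpha-r)},\qquad\mathsf E\big[e^{\Theta_y};B\in\mathcal B(y)\big]\le C\ell e^{\ell(s\alpha'-r')}.$$
If neither index is in its list, the conditional mean of $\langle V,y\rangle$ is below $\ell/10$. By Hoeffding's lemma, this case contributes at most
$$e^{\ell(s/10+s^2/2)}\le e^{\ell(F(s)-0.001)}.$$

Let $\gamma=2\omega|s-t|<0.001$. Let $\mathcal E_y$ be the event $A\notin\mathcal A(y)$ if $s\le t$, and the event $B\notin\mathcal B(y)$ if $s>t$. The three bounds give
$$\mathsf E\exp\big(\Theta_y+\gamma\ell\,1_{\mathcal E_y}\big)\le C\ell e^{\ell F(s)}.$$
Apply the inequality $D(\mu'\|\mu)\ge\mathsf E_{\mu'}\xi-\log\mathsf E_\mu e^\xi$ to the law of $(A,B,V)$ given each value of $T$, and average over $T$. This gives (3). ∎

## Appendix C: Proof of Lemma 4

Fix an admissible $P$ and put $Z_i=\chi(X_i)$. The distortion-rate function of $P$ is that of $p$, and we ignore the additive constant $\frac12$ in the distortion. For the analysis, adjoin to $K$ independent randomness that generates $X^n$ from $Z^n$. Then $K$ is independent of $Z^n$, and $U$ is a function of $(Z^n,K)$.

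**Step 1: an identity.** The dual form of the rate-distortion function [14] states that
$$F(s):=\min_{P_{Y|Z}}[I(Z;Y)+s\,\mathsf Ed]=H(p)+\max_\lambda\sum_zp(z)\log\lambda(z),$$
where $\lambda>0$ must satisfy $c_y:=\sum_z\lambda(z)e^{-sd(z,y)}\le1$ for all $y$. Take a maximizer and put $Q^s_y(z)=\lambda(z)e^{-sd(z,y)}/c_y$.

Let $Y^n$ be a function of a random variable $T$, and let $\pi$ be its expected type. Expanding the divergence gives
$$\frac1n\mathsf ED\Big(P_{Z^n|T}\Big\|\prod_iQ^s_{Y_i}\Big)+\sum_y\pi(y)\log\frac1{c_y}=\frac{I(Z^n;T)}n+s\,\mathsf Ed(Z^n,Y^n)-F(s).\tag{10}$$
Both terms on the left are nonnegative. In particular, an optimal test channel has backward channel $Q^s_y$, and $c_y=1$ on its support.

**Step 2: rates and slopes.** For $s,s'$ in a small fixed neighborhood of $1$, we claim the following.

- (a) $\|Q^s_y-Q_y\|\le C|s-1|$.
- (b) If $s$ is a slope at $R$, then $|R-\langle v,p\rangle|\le C(|s-1|+\delta)$.
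- (c) If $s<s'$ are slopes at $R$ and $R'$, then $R'-R\ge c_1(s'-s)$, for a constant $c_1>0$.

For (a), put $u=\log(\lambda/p^\circ)$. The vector $p^\circ e^{-|s-1|}$ is feasible, so $\langle p,u\rangle\ge-|s-1|$. Jensen's inequality applied to $c_y\le1$ gives $\langle Q_y,u\rangle\le|s-1|$. Since $p$ is close to the crossing point, it is a convex combination of the $Q_y$ with all weights at least $c$. Hence $|\langle Q_y,u\rangle|\le C|s-1|$ for every $y$. The two lines meet at an angle bounded away from zero, so $\|u\|\le C|s-1|$. This gives (a).

For (b), let $\pi$ be the optimal output law at $R$. Then
$$\sum_y\pi(y)Q_y^s=p,\qquad R=\sum_y\pi(y)D(Q^s_y\|p^\circ)-D(p\|p^\circ).$$
Now use (a), property 3 of a cross, and $w+\eta^2\le C\delta$.

For (c), let $\Psi(t)=-\sum_zp(z)\log\sum_y\pi(y)e^{-td(z,y)}$. Then $\Psi\ge F$, $\Psi(s)=F(s)$ and $\Psi'(s)=D_p(R)$. The point $p$ is at distance at least $c$ from every $Q^s_y$, so two letters have $\pi(y)\ge c$. Their columns in $d$ differ by at least $c$. Since $-\Psi''$ is an average conditional variance of $d$, we get $\Psi''\le-c$, and therefore
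$$F(s')\le F(s)+(s'-s)D_p(R)-c(s'-s)^2.$$
Also $F(s)\le R'+sD_p(R')=F(s')-(s'-s)D_p(R')$. Together these give $D_p(R)-D_p(R')\ge c(s'-s)$. Finally, $R'-R\ge s(D_p(R)-D_p(R'))$, which proves (c).

**Step 3: the rates used in the attack.** Let $R_1<\dots<R_m$ be the multiples of $c_1\delta$ within $(C_0+1)\eta$ of $\langle v,p^\circ\rangle$. They do not depend on $P$, they are positive by (7), and $m\le C\eta/\delta$. Let $M_j$ be the compressor output at $R_j$.

By convexity of $D_p$, any rate lying between rates with slopes $s<s'$ has a slope in $[s,s']$. By (b) and (c), some $R_J$ has a slope $s_J\in[1+\delta,1+2\delta]$. Take the least such $J=J(P)$. It satisfies
$$|R_J-\langle v,p\rangle|\le C\delta.\tag{11}$$
By (c), each $R_j$ with $j<J$ has a slope $s_j\in[1-C\eta,s_J]$. By (b), $(J-j)c_1\delta\le C(|s_j-1|+\delta)$. So, for a large constant $h$,
$$c(J-j)\delta\le1-s_j\le C\eta\le\sqrt\delta\qquad(j\le J-h).$$
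Condition (8) now gives $\Gamma(s_J)\ge\gamma$, and $\Gamma(s_j)\le-c\gamma(J-j)$ for $j\le J-h$.

All these slopes are at most $2\le\Lambda$. Thus, with $T=(M_j,K)$ and $s=s_j$, the right side of (10) is at most $3\epsilon$.

**Step 4: letter frequencies.** Let $\pi_j$ be the expected type of the reconstruction at $R_j$, and let $j\le J-h$. By (6), a convex combination of $c_{b_0},c_{b_1}$ equals $e^{\Gamma(s_j)}$ times a convex combination of $c_{a_0},c_{a_1}$. Hence some $b_i$ has $\log(1/c_{b_i})\ge-\Gamma(s_j)$. By (10), its frequency is at most $C\epsilon/(\gamma(J-j))$.

Superadditivity and convexity of divergence, with Pinsker's inequality, turn (10) into
$$\Big\|p-\sum_y\pi_j(y)Q_y^{s_j}\Big\|\le\sqrt{6\epsilon}\le C\eta.$$
Define
$$\xi(z)=\frac{1\{z=2\}}{p^\circ(2)}-\frac{1\{z=3\}}{p^\circ(3)}.$$
Its mean is zero under $p^\circ$, $Q_{a_0}$ and $Q_{a_1}$. Its means under $Q_{b_0}$ and $Q_{b_1}$ have opposite signs and absolute values at least $1/C_0$. By (a), each of $\pi_j(b_0),\pi_j(b_1)$ is therefore at most $C$ times the other, plus $C\eta$. Thus
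$$\pi_j(b_0)+\pi_j(b_1)\le C\Big(\eta+\frac\epsilon{\gamma(J-j)}\Big)\qquad(j\le J-h).\tag{12}$$
Exchanging the roles of the two lines gives
$$\pi_J(a_0)+\pi_J(a_1)\le C(\eta+\epsilon/\gamma).\tag{13}$$

**Step 5: the outputs at lower rates.** Let $A_i=1\{Z_i=1\}$ and $j\le J-h$. Since $M_j$ is a function of $(Z^n,K)$,
$$\begin{aligned}H(M_j|A^n,K)&=I(Z^n;T|A^n)\\&=\mathsf ED\Big(P_{Z^n|A^n,T}\Big\|\prod_iQ^{s_j}_{Y_i}(\cdot|A_i)\Big)+\sum_i\mathsf E\log\frac{Q^{s_j}_{Y_i}(Z_i|A_i)}{p(Z_i|A_i)}.\end{aligned}$$
The first term is at most $3n\epsilon$, by (10) and the chain rule. The logarithm is always $O(1)$. It is $O(\eta)$ when $Y_i\in\{a_0,a_1\}$, because then $Q_{Y_i}(\cdot|A_i)=p^\circ(\cdot|A_i)$. Summing over $j$ and using (12),
$$I(Z^n;M_{\le J-h},K|A^n)=H(M_{\le J-h}|A^n,K)\le Cn\Big(m\eta+\frac\epsilon\gamma\log m\Big)\le\frac{Cn}{\log(1/\delta)}.\tag{14}$$

**Step 6: the output at $R_J$.** Let $\sigma(y)\in\{-1,0,1\}$ be the sign of $\langle\xi,Q_y\rangle$, and put
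$$\Phi(z^n,y^n)=\frac1n\sum_i\sigma(y_i)\xi(z_i),\qquad\kappa_1=\frac1{4C_0}.$$
By Hoeffding's inequality, there is a constant $\kappa>0$ such that, for every $y^n$:

1. Under $\prod_ip(\cdot|A_i)$, for any $A^n$, the mean of $\Phi$ is $O(\eta)$, and $\Pr(\Phi\ge\kappa_1)\le e^{-2\kappa n}$.
2. If at least half the letters of $y^n$ are in $\{b_0,b_1\}$, then under $\prod_iQ^{s_J}_{y_i}$ the mean of $\Phi$ is at least $2\kappa_1-O(\delta)$, and $\Pr(\Phi<\kappa_1)\le e^{-2\kappa n}$.

Define the sets $\mathcal S_j$ of Section III-A with these $h$ and $\kappa$. We use the data-processing bound
$$\mu'(\mathcal E)\le\frac{D(\mu'\|\mu)+\log2}{\log(1/\mu(\mathcal E))}.\tag{15}$$

Let $Y^n=\phi_J(M_J,K)$. By (13) and Markov's inequality, at least half its letters are in $\{b_0,b_1\}$, except with probability $C(\eta+\epsilon/\gamma)$. Property 2, (10) and (15) then give
$$\Pr\big(\Phi(Z^n,Y^n)<\kappa_1\big)\le C(\eta+\epsilon/\gamma+1/n).$$

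Next, let $\mathcal E$ be the event that $\Phi(Z^n,\phi_J(m',K))\ge\kappa_1$ for some $m'\in\mathcal S_J$. Suppose $Z^n$ is redrawn given $A^n$, independently of $(M_{\le J-h},K)$. By property 1 and a union bound, $\mathcal E$ then has probability at most $e^{-\kappa n}$. The divergence of the true law from this one is the left side of (14). By (15), the true probability of $\mathcal E$ is at most $C/\log\frac1\delta$.

If $M_J\in\mathcal S_J$, then either $\mathcal E$ occurs or $\Phi(Z^n,Y^n)<\kappa_1$. Hence $\Pr(M_J\in\mathcal S_J)\le C/\log\frac1\delta$ for every admissible $P$, and so also under the prior. As $\log m\le C\log\frac1\delta$, Lemma 2 gives $H(J|U)\le\log(1+\rho)+C$. By (11), $J$ determines $\lfloor\langle v,p\rangle/\delta\rfloor$ up to a bounded number of choices. ∎

## Appendix D: Proof of Lemma 5

We parametrize one line of a cross. Let $\xi$ and $\zeta$ be independent two-valued variables with mean $0$, variance $1$ and third moments $\sigma$ and $\tau$. Such a variable is determined smoothly by its third moment, and $\mathsf E\xi^4=1+\sigma^2$.

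Identify $\{\xi>0\}$ with $\{Z=1\}$, so that $\sigma$ determines $p^\circ(1)$. For small $\theta>0$, set $Q_{a_i}/p^\circ=1+\theta\xi\zeta_i$, where $\zeta_0,\zeta_1$ are the values of $\zeta$.

Let $m_{ij}=\mathsf E[\xi^i\zeta^j(1+\theta\xi\zeta)^s]$. Write the weights in (6) as $\Pr(\zeta=\zeta_i)(1+x\zeta_i)$. Independence of $z$ then means $m_{10}+xm_{11}=0$, so $G_a$ equals
$$G=m_{00}-\frac{m_{10}m_{01}}{m_{11}}.$$
Since $m_{11}/\theta\to s$, this is analytic in $(s,\theta,\sigma,\tau)$ near $s=1$, $\theta=0$. The binomial expansion gives
$$G=1+\frac{s(s-1)}2\theta^2-\frac{s(s^2-1)}{12}\sigma\tau\theta^3+\Big[\binom s4-\frac{s(s^2-1)(s-2)}{24}\sigma^2+O(\tau^2)\Big]\theta^4+O(\theta^5).$$

Take $\tau=0$ and $p^\circ(1)=1/q$, so that $\sigma\ne0$. As $\theta\to0$, the derivatives of $G$ in $\theta$, $\tau$ and $\sigma$, after multiplication by nonzero scalars, converge to
$$s(s-1),\qquad s(s-1)(s+1),\qquad s(s-1)(s+1)(s-2).$$
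No nontrivial combination of these polynomials has a zero of order four at $s=1$. So the map
$$(\theta,\sigma,\tau)\mapsto\big(G'(1),G''(1),G'''(1)\big)$$
has a nonsingular Jacobian at $(\theta,\sigma,0)$ for small $\theta>0$. By the inverse function theorem, an arbitrarily close triple has the same $G'(1)$ and $G''(1)$ and a larger $G'''(1)$. Use that triple for the second line, identifying $\{\xi>0\}$ with $\{Z=2\}$. Then $p^\circ(2)$ is close to $1/q$, and $\Gamma$ has the required expansion.

Up to scale, the only linear relation among the four $Q_y$ equates the two representations of $p^\circ$. By (7), whose derivation does not use property 3, and by $G_a'(1)=G_b'(1)$, the numbers $D(Q_y\|p^\circ)$ satisfy the same relation. So property 3 holds with $w=0$. Finally, the two values
$$D(Q_{a_i}\|p^\circ)=\frac{\theta^2}2\mp\frac{\sigma\theta^3}6+O(\theta^4)$$
differ, so $v$ is not constant. ∎
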